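# Byzantine Clients Cost No More Than Absent Ones: The Optimal Steady-State Error of Partial-Sharing Online Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online federated learning (FL) tracks a changing model from streaming data, and partial sharing keeps its communication small. Analyses of model poisoning in this setting have treated a fixed algorithm and attackers who add independent noise. We determine the best steady-state error that any algorithm can guarantee against arbitrary causal attacks in linear regression with slow random-walk drift. There are only two cases. If some $K-2f$ of the $K$ clients cannot jointly identify the model, then $f$ attackers can make the error infinite. Otherwise, the optimal error is, to leading order and with constant one, that of a centralized Kalman filter that knows the honest clients and sees all their data. It is attained with ordinary least-mean-squares clients and two uploaded numbers per round in the whole network. The server needs no trusted data and runs in polynomial time when the clients' input covariances are nonsingular. The result follows from a finite-time guarantee that holds even for adversarial drift. We also prove that defenses that only compare clients with one another cannot reach this optimum, whatever their memory. With $K=2f+1$, they do no better than a single client.

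**Index Terms**—Online federated learning, Byzantine clients, partial sharing, tracking, minimax error.

## I. Introduction

In federated learning (FL) [1], a server builds a model from data that remain with the clients. When the data arrive as streams, the underlying model may drift, so learning never stops. The natural figure of merit is then the steady-state mean square error (MSE). Partial-sharing online FL (PSO-Fed) [2] makes continual learning affordable by exchanging only a few model entries with a few clients in each round.

Lari, Arablouei, Gogineni, and Werner [3] analyzed PSO-Fed when Byzantine clients intermittently add Gaussian noise to their uploads. They showed that the attack contributes its own term to the steady-state MSE, that partial sharing shrinks this term, and that the term shifts the best stepsize. The same attenuation is used in [4]. Correlated attacks and nonstationary data are left open in [3]. So is the underlying question of how much of the attack-induced error is unavoidable.

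Most Byzantine defenses compare the clients with one another. Krum, the median, and the trimmed mean do so within a round [5], [6], and the online filter of [7] does so across rounds. For a fixed objective, history yields vanishing errors [8], [9], and recent rates appear in [10], [11]. For changing losses, robust online gradient descent can suffer linear regret [12]. Other defenses validate uploads on trusted server data [13]. None of these works identifies the optimal tracking error.

The closest work is in secure state estimation. There, a state can be reconstructed despite $f$ corrupted sensors exactly when it remains observable after any $2f$ sensors are removed [14]. Mishra *et al.* [15] added noise to this problem. They search over sensor subsets and test each subset's Kalman filter against subsequent measurements. Against causal attackers, they attain the error of the worst set of $K-f$ sensors. Their method needs the full linear Gaussian model, complete reports from all sensors, and a search that is exponential in the worst case. We owe to it the idea of testing estimates against future data.

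In this paper, we show that the attack-induced steady-state error can be removed entirely, under the constraints of online FL. Our main contributions are:

- We give a server rule whose long-run error is at most that of every linear fusion of the honest clients' last $L$ cached models. This holds for arbitrary causal attacks and even for adversarial drift (Theorem 1). The rule uses neither a drift model nor the noise variances.
- For slow random-walk drift, we determine the optimal steady-state error. It is either infinite or asymptotically equal to that of the centralized Kalman filter of the actual honest clients (Theorem 2).
- We prove that every shift-equivariant defense loses a factor of at least $\max\{1+\sqrt{f/K},\sqrt{(K-f)/(K-2f)}\}$. We also prove that our result fails for every server if the attackers can see future honest data (Theorem 3).

Section II describes the model and the server rule. Section III analyzes the rule and proves its optimality. Section IV establishes the limits of other defenses. Section V discusses the assumptions, and Section VI concludes.

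## II. Problem Formulation

### A. System Model

There are $K$ clients. In round $n\ge1$, an honest client $k$ observes $x_{k,n}\in\mathbb R^D$ and
$$y_{k,n}=\theta_n^\top x_{k,n}+\nu_{k,n},$$
where $\theta_n$ is the true model and $\theta_0=0$. The matrices $R_k=\mathbb E[x_{k,n}x_{k,n}^\top]$ may differ across clients and may be singular. They are known to the server.

Before round $n$, the server outputs a global model $w_n$. For a fixed matrix $0\preceq W\preceq I$, we write $\|v\|_W^2=v^\top Wv$ and define
$$\mathcal E_N(w)=\frac1N\sum_{n=1}^N\mathbb E\|w_n-\theta_n\|_W^2,\qquad \mathcal E(w)=\limsup_{N\to\infty}\mathcal E_N(w).$$
The choice $W=I$ gives the mean square deviation. The choice $W\propto R_k$ gives, up to scale, the excess MSE on the data of client $k$. Our rule does not depend on $W$.

### B. Partial Sharing

Each honest client runs the least-mean-squares (LMS) recursion
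$$\epsilon_{k,n}=y_{k,n}-w_{k,n}^\top x_{k,n},\qquad w_{k,n+1}=w_{k,n}+\mu x_{k,n}\epsilon_{k,n}.$$
As in [3], the server schedules clients and entries at random. Let $a_{k,n}\in\{0,1\}$ indicate that client $k$ is selected. Let $S_{k,n}$ be a diagonal selection matrix with $M$ ones.

A selected client uploads $S_{k,n}w_{k,n}$ and $S_{k,n}w_{k,n+1}$, which are the requested entries before and after its update. The server keeps a cache for every client:
$$z_{k,n+1}=z_{k,n}+a_{k,n}S_{k,n}(w_{k,n+1}-z_{k,n}).$$
We set $w_{k,n}=z_{k,n}=0$ for $n\le1$. One client per round and $M=1$ are allowed.

The client side differs from PSO-Fed in two ways. An upload has $2M$ numbers instead of $M$, and the global model does not overwrite the local one. The clients perform no additional computation.

### C. Model-Poisoning Attacks

An unknown fixed set $\mathcal S_B$ of at most $f$ clients is Byzantine. Its complement $\mathcal H$ is honest. Byzantine uploads are arbitrary, and missing uploads are read as zeros.

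Let $\mathcal F_n$ be a filtration containing $\theta_n$ and everything that happened before round $n$. It may contain the whole future of $\theta$. The round-$n$ Byzantine uploads may depend on $\mathcal F_n$ and on the honest data and schedule of round $n$. We call such attacks *causal*. They include the intermittent Gaussian attack of [3].

For a set $C$ of clients, let $R_C=\sum_{k\in C}R_k$. The counterpart of the observability condition in [14] is
$$K>2f\quad\text{and}\quad R_C\succ0\ \text{ whenever } |C|=K-2f.\tag{1}$$

### D. The Server Rule

Under (1), we can fix a family $\mathcal C$ of *groups* of clients with two properties. Every group $C$ has $R_C\succ0$, and every set of at most $2f$ clients is disjoint from some group. For vectors $v_C$ indexed by the groups, define entrywise
$$\operatorname{sel}\{v_C\}=\max_{|B|\le f}\ \min_{C\in\mathcal C:\,C\cap B=\emptyset}v_C .$$
If the groups are disjoint, this is the $(f+1)$th smallest value. In particular, we can use single clients as groups when all $R_k\succ0$.

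Call a group honest if it lies in $\mathcal H$. We have the following property.

**(P)** Each entry of $\operatorname{sel}\{v_C\}$ lies between the smallest and largest corresponding entries of the honest groups.

The lower bound follows by taking $B=\mathcal S_B$. The upper bound holds because, for every $B$, some group avoids $B\cup\mathcal S_B$.

The server holds $m$ *candidate* models $\zeta_{1,n},\dots,\zeta_{m,n}\in\mathbb R^D$, computed from uploads before round $n$. By default, these are the $m=KL$ caches $z_{k,n-\ell}$ with $0\le\ell<L$. Put $d=mD$. Each round has three steps.

*1) Features.* Compute the center
$$c_n=\operatorname{sel}\Big\{R_C^{-1}\sum_{k\in C}R_kz_{k,n}\Big\}.$$
Stack the vectors $\zeta_{j,n}-c_n$ and clip each entry to $[-n^3,n^3]$. Call the result $\phi_n\in\mathbb R^d$, and set $V_n=I+\sum_{i\le n}\phi_i\phi_i^\top$.

*2) Prediction.* For a sequence $v$ of labels, let
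$$\mathcal P_n(v)=\Big(\sum_{i<n}v_i\phi_i^\top\Big)V_n^{-1}\phi_n .$$
This is the Vovk–Azoury–Warmuth forecaster [16], [17]. Each group $C$ has a label sequence $v_C$, defined in step 3. The server outputs
$$w_n=c_n+\operatorname{sel}\{\mathcal P_n(v_C)\}.\tag{2}$$

*3) Labels.* Let $p>0$ be the probability that a given entry of a given client is requested. After the uploads, compute
$$r_{k,n}=R_kz_{k,n}+\frac{a_{k,n}}p\Big[R_kS_{k,n}(w_{k,n}-z_{k,n})+\frac1\mu S_{k,n}(w_{k,n+1}-w_{k,n})\Big],$$
$$v_{C,n}=R_C^{-1}\sum_{k\in C}r_{k,n}-c_n .$$

Thus every group learns how to combine the candidates of *all* clients, judged by that group's fresh data. Learning a combination of adaptive filters is classical [18]. The new difficulty is that both the filters and the data used to judge them may be poisoned. With disjoint groups, the number of operations per round is polynomial in $K$, $D$, and $L$, and it does not grow with $n$.

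## III. Performance Analysis

We write $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$ and make the following assumptions.

**A1:** The honest $x_{k,n}$ and $\nu_{k,n}$ of round $n$ are mutually independent and independent of $\mathcal F_n$. Their distributions do not depend on $n$. The inputs have finite eighth moments. The noise has mean zero, variance $\sigma_k^2>0$, and a finite fourth moment.

**A2:** The quantities $\|\theta_{n+1}-\theta_n\|_{L^4}$ are bounded by a fixed constant. The drift is otherwise arbitrary and may be chosen by the attackers.

**A3:** The schedule of round $n$ is independent of $\mathcal F_n$ and of that round's honest data. It satisfies $\mathbb E[a_{k,n}S_{k,n}]=pI$.

Sampling clients and entries uniformly gives $p=p_cM/D$, where $p_c$ is the fraction of clients selected.

### A. Honest Labels

Let $\Pi_k$ be the orthogonal projection onto the range of $R_k$. For an honest client, define the local error $e_{k,n}=\Pi_k\theta_n-w_{k,n}$ and the staleness $s_{k,n}=w_{k,n}-z_{k,n}$.

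**Lemma 1.** *There is $\mu_0>0$, depending only on the input distributions, such that the following holds for $0<\mu\le\mu_0$ and $k\in\mathcal H$. The sequences $e_{k,n}$, $s_{k,n}$, and $x_{k,n}\epsilon_{k,n}$ are bounded in $L^4$, uniformly over $n$ and over attacks. Moreover,*
$$\|s_{k,n}\|_{L^2}\le\frac{2\mu}p\sup_i\|x_{k,i}\epsilon_{k,i}\|_{L^2}.\tag{3}$$

The proof is in Appendix A. We assume $\mu\le\mu_0$ from now on.

For honest $k$, we have $R_k(z_{k,n}-\theta_n)=-R_k(s_{k,n}+e_{k,n})$. Hence
$$r_{k,n}-R_k\theta_n=-R_k(s_{k,n}+e_{k,n})+\frac{a_{k,n}}p\big[R_kS_{k,n}s_{k,n}+S_{k,n}x_{k,n}\epsilon_{k,n}\big].$$
Since $\mathbb E[x_{k,n}\epsilon_{k,n}\mid\mathcal F_n]=R_ke_{k,n}$, A3 shows that this expression has conditional mean zero. Put $t_n=\theta_n-c_n$. Every honest group then satisfies
$$v_{C,n}=t_n+\xi_{C,n},\qquad \mathbb E[\xi_{C,n}\mid\mathcal F_n]=0.\tag{4}$$
By Lemma 1 and (P), there are finite constants $\tau$ and $\rho$, independent of the attack, such that
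$$\|t_n\|_{L^4}\le\tau,\qquad\|\xi_{C,n}\|_{L^4}\le\rho$$
for all $n$ and all honest groups.

### B. Mean Square Error Under Arbitrary Drift

A *benchmark* is a sequence
$$b_n=\sum_{j=1}^mA_j\zeta_{j,n},\qquad\sum_{j=1}^mA_j=I,$$
with fixed $D\times D$ matrices $A_j$. We require that, for some constant $\beta$, $\|\zeta_{j,n}\|_{L^4}\le\beta n$ whenever $A_j\ne0$. By Lemma 1, honest caches meet this requirement.

**Theorem 1.** *Assume (1) and A1–A3, and let $\Lambda_N=d\ln(1+N^7)$. For every causal attack, every benchmark $b$, and every $N$, the rule (2) satisfies*
$$\sqrt{\mathcal E_N(w)}\le\sqrt{\mathcal E_N(b)}+\big(\tau+\rho\sqrt{|\mathcal C|}\big)\Big(\frac{\Lambda_N}N\Big)^{1/4}+\frac{C_b}{\sqrt N},$$
*where $C_b$ depends on neither $N$ nor the attack. In particular, $\mathcal E(w)\le\mathcal E(b)$.*

We use the following deterministic bound of [16], [17], proved in Appendix B for completeness.

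**Lemma 2.** *Let $h_n=\phi_n^\top V_n^{-1}\phi_n$. Then $0\le h_n\le1$ and $\sum_{n\le N}h_n\le\Lambda_N$. For all scalar labels $v_n$ and all $\alpha\in\mathbb R^d$,*
$$\sum_{n\le N}(\mathcal P_n(v)-v_n)^2\le\sum_{n\le N}(\alpha^\top\phi_n-v_n)^2+\|\alpha\|^2+\sum_{n\le N}h_nv_n^2.\tag{5}$$

*Proof of Theorem 1.* We compare $w_n$ with the forecast $w_n^\circ=c_n+\mathcal P_n(t)$, which uses the unavailable noiseless labels. By Lemma 2 and the Cauchy–Schwarz inequality, any random vectors $X_n$ satisfy
$$\mathbb E\sum_{n\le N}h_n\|X_n\|^2\le\sqrt{N\Lambda_N}\,\sup_n\|X_n\|_{L^4}^2.\tag{6}$$

*Step 1: $w$ is close to $w^\circ$.* Fix an honest group $C$. Apply (5) with $\alpha=0$ to each entry of $\xi_C$ and add the results:
$$\sum_{n\le N}\|\mathcal P_n(\xi_C)\|^2\le2\sum_{n\le N}\mathcal P_n(\xi_C)^\top\xi_{C,n}+\sum_{n\le N}h_n\|\xi_{C,n}\|^2.$$
The vector $\mathcal P_n(\xi_C)$ is $\mathcal F_n$-measurable because the attack is causal. It is square integrable because the features are clipped. By (4), the first sum on the right therefore has mean zero. By (6), the mean of the second is at most $\rho^2\sqrt{N\Lambda_N}$.

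The forecaster is linear in its labels, so $\mathcal P_n(v_C)=\mathcal P_n(t)+\mathcal P_n(\xi_C)$ for every honest group. Property (P) gives
$$\|w_n-w_n^\circ\|^2\le\sum_{C\in\mathcal C:\,C\subseteq\mathcal H}\|\mathcal P_n(\xi_C)\|^2.$$
Consequently,
$$\frac1N\sum_{n\le N}\mathbb E\|w_n-w_n^\circ\|^2\le|\mathcal C|\rho^2\sqrt{\Lambda_N/N}.\tag{7}$$

*Step 2: $w^\circ$ competes with the benchmark.* Let $A=[A_1\ \cdots\ A_m]$. Apply (5) to each entry of $W^{1/2}t$, taking $\alpha^\top$ to be the corresponding row of $W^{1/2}A$. With (6), we obtain
$$\mathcal E_N(w^\circ)\le\frac1N\sum_{n\le N}\mathbb E\|A\phi_n-t_n\|_W^2+\frac{\|A\|_F^2}N+\tau^2\sqrt{\Lambda_N/N}.\tag{8}$$

*Step 3: clipping is negligible.* Without clipping, $A\phi_n-t_n$ would equal $b_n-\theta_n$, because $\sum_jA_j=I$. Let $X$ be an entry of $\zeta_{j,n}-c_n$ with $A_j\neq0$. Since $c_n=\theta_n-t_n$, we have $\|X\|_{L^4}=O(n)$. Clipping changes $X$ by at most $X^2/n^3$, which is $O(1/n)$ in $L^2$. Hence
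$$\sum_{n\ge1}\mathbb E\|(A\phi_n-t_n)-(b_n-\theta_n)\|^2$$
is bounded by a constant independent of the attack. Combining this with (7), (8), and Minkowski's inequality proves the theorem. ∎

The proof never identifies an attacker. It shows that all honest groups converge to the same forecast, however the features were poisoned. Selecting among them therefore costs nothing in the long run.

*Remark 1:* Nonlinear benchmarks are also covered. For each set $B$ with $|B|\le f$, take any causal server rule that ignores the clients in $B$, and add its output to the candidates. Then (2) matches the rule for $B=\mathcal S_B$, provided that rule's output is $O(n)$ in $L^4$. For this uplink, and if computation is unrestricted, attackers thus cost no more than absent clients under every drift satisfying A2.

### C. Optimal Steady-State Error and Stepsize

We now consider the standard tracking model. The increments $\theta_{n+1}-\theta_n$ are independent $\mathcal N(0,qQ)$ vectors with $Q\succ0$, independent of the honest inputs, the noise, and the schedule. The noise is Gaussian. Let
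$$J=\sum_{k\in\mathcal H}R_k/\sigma_k^2 .$$
When $J\succ0$, let $P$ be the positive definite solution of $PJP=Q$. The matrix $\sqrt q\,P$ is the classical slow-drift error covariance of the Kalman filter [19].

**Theorem 2.** *In this model, the following hold.*

*(a) Assume (1). Let $\sqrt q\le\mu\le q^{1/4}$ and $L\ge1/q$. For all sufficiently small $q$, every Byzantine set, and every causal attack, the rule (2) satisfies*
$$\mathcal E(w)\le\big(1+O(\mu q^{-1/4})\big)\sqrt q\operatorname{tr}(WP).$$
*The implied constant depends only on the client statistics, $Q$, and $p$.*

*(b) Suppose that $J\succ0$ and the Byzantine clients are silent. Then every protocol has $\mathcal E(w)\ge\sqrt q\operatorname{tr}(WP)$. This holds even if the server knows $\mathcal H$, all statistics, and all past honest data.*

*(c) If (1) fails, then for every protocol some Byzantine set and causal attack give $\mathcal E(w)=\infty$ for $W=I$.*

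With $\mu=\sqrt q$, the bounds in (a) and (b) agree up to a factor $1+O(q^{1/4})$. Every stepsize with $\sqrt q\le\mu=o(q^{1/4})$ is asymptotically optimal, regardless of the attack. Neither $M$ nor the number of scheduled clients appears in the leading term.

*Proof of (a).* By Theorem 1, it suffices to construct one good benchmark from honest caches. We first build a filter from the honest local models and then substitute the caches. Both depend only on the drift, the honest data, and the schedule.

*Step 1: an ideal filter.* Appendix A shows that $\mathbb E\|e_{k,n}\|^2=O(\mu+q/\mu)=O(\mu)$ in this model. Define
$$g_n=\sum_{k\in\mathcal H}\sigma_k^{-2}\Big[R_kw_{k,n}+\frac{w_{k,n+1}-w_{k,n}}\mu\Big].$$
The LMS recursion gives $g_n=J\theta_n+\eta_n$, where
$$\eta_n=\sum_{k\in\mathcal H}\sigma_k^{-2}\big[(x_{k,n}x_{k,n}^\top-R_k)e_{k,n}+x_{k,n}\nu_{k,n}\big].$$
Given the past, these terms are centered and mutually uncorrelated. Hence $\mathbb E[\eta_n\eta_n^\top]\preceq(1+\delta)J$ with $\delta=O(\mu)$.

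Set $\Gamma=\sqrt q\,PJ$, and let
$$u_{n+1}=(I-\Gamma)u_n+\sqrt q\,Pg_n,\qquad u_1=0.$$
Then
$$\theta_{n+1}-u_{n+1}=(I-\Gamma)(\theta_n-u_n)-\sqrt q\,P\eta_n+(\theta_{n+1}-\theta_n),$$
and the three terms on the right are uncorrelated.

Let $\Sigma_n$ be the second-moment matrix of $J^{1/2}(\theta_n-u_n)$. Put $T=\sqrt q\,J^{1/2}PJ^{1/2}$, which is positive definite and satisfies $T^2=qJ^{1/2}QJ^{1/2}$. We obtain
$$\Sigma_{n+1}\preceq(I-T)\Sigma_n(I-T)+(2+\delta)T^2,\qquad\Sigma_1=T^2.$$
For small $q$, we have $T\prec I$, and induction gives
$$\Sigma_n\preceq(2+\delta)T(2I-T)^{-1}\preceq(1+O(\mu))T.$$
Therefore
$$\mathcal E(u)\le(1+O(\mu))\sqrt q\operatorname{tr}(WP).\tag{9}$$

*Step 2: substituting the caches.* Unrolling the filter gives $u_n=\sum_{k\in\mathcal H}\sum_{\ell\ge0}G_{k,\ell}w_{k,n-\ell}$, where
$$G_{k,0}=\frac{\sqrt q\,P}{\mu\sigma_k^2},\qquad G_{k,\ell}=\frac{\sqrt q}{\sigma_k^2}(I-\Gamma)^{\ell-1}\Big[PR_k-\frac{\Gamma P}\mu\Big]\quad(\ell\ge1).$$
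Summing the geometric series yields $\sum_\ell G_{k,\ell}=J^{-1}R_k/\sigma_k^2$. Thus all the coefficients together sum to $I$.

The matrix $\Gamma$ is similar to $T$ through $J^{1/2}$, and $\mu\ge\sqrt q$. So, for some constant $\gamma_0>0$,
$$\|G_{k,0}\|=O(1),\qquad\|G_{k,\ell}\|=O(\sqrt q)\,(1-\gamma_0\sqrt q)^{\ell-1}\quad(\ell\ge1).$$
With $\ell'=\min(\ell,L-1)$, the sequence
$$b_n=\sum_{k\in\mathcal H}\sum_{\ell\ge0}G_{k,\ell}\,z_{k,n-\ell'}$$
is a benchmark.

Each LMS increment is $O(\mu)$ in $L^2$, and so is the staleness, by (3). It follows that
$$\|b_n-u_n\|_{L^2}\le O(\mu)\sum_{k,\ell}\|G_{k,\ell}\|(1+\ell-\ell')=O(\mu).$$
Here $\sum_\ell\|G_{k,\ell}\|=O(1)$. The terms involving $\ell-\ell'$ sum to $O(q^{-1/2})(1-\gamma_0\sqrt q)^{L-1}$, which is bounded because $L\ge1/q$.

Since $\operatorname{tr}(WP)\ge\lambda_{\min}(P)\|W\|$, combining this estimate with (9) and Theorem 1 proves (a). ∎

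Part (b) is the posterior Cramér–Rao bound [20]. Appendix C gives a short proof.

*Proof of (c).* If (1) fails, we can partition the clients into sets $C,B_1,B_2$ with $|B_1|,|B_2|\le f$ and $R_Cv=0$ for some $v\ne0$. The set $C$ may be empty. Let
$$U=I-\frac{2vv^\top Q^{-1}}{v^\top Q^{-1}v}.$$
Then $U^2=I$ and $UQU^\top=Q$. Hence $\theta'=U\theta$ has the same law as $\theta$, and it produces the same data at the clients in $C$.

Let $B_1$ follow the protocol on data generated from $\theta$, and let $B_2$ follow it on data generated from $\theta'$. This single transcript arises from two causal attacks. In one, the model is $\theta$ and $B_2$ is Byzantine. In the other, the model is $\theta'$ and $B_1$ is Byzantine. The two mean square errors at time $n$ sum to at least $\frac12\mathbb E\|\theta_n-\theta_n'\|^2$, which grows linearly in $n$. ∎

*Remark 2:* An honest majority is needed only to produce one common model. Suppose client $k$ is honest and $R_k\succ0$. Run the rule with the single group $\{k\}$ and with $\operatorname{sel}$ equal to the identity. Property (P) then holds trivially. So this personal model satisfies Theorems 1 and 2(a) for any number of attackers.

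## IV. Limits of Other Defenses

Consider the simplest instance of Theorem 2: $D=1$, $x_{k,n}=1$, $\sigma_k=\sigma$, and $Q=W=1$. There are exactly $f\ge1$ attackers, and $K>2f$. The optimal error is
$$(1+o(1))\,\sigma\sqrt{q/(K-f)}.\tag{10}$$

We now give the server all past values $y_{k,i}$, where the attackers supply fabricated ones. Call a rule $w_n=F_n(y)$ *shift-equivariant* if there are linear functionals $H_n$ with the following property. Adding any common sequence $s_1,\dots,s_{n-1}$ to the data of all clients adds $H_n(s)$ to $F_n(y)$. A randomized rule must satisfy this for each value of its random seed.

Such a rule may have unlimited memory and know the model. The class includes the mean, median, trimmed mean, Krum, geometric median, and the online filter of [7] under full participation. It also includes these rules applied to local LMS models or momenta with a common stepsize, followed by any linear smoothing.

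**Theorem 3.** *In this instance, the following hold.*

*(a) For every shift-equivariant rule, some Byzantine set and causal attack give*
$$\mathcal E(w)\ge\sigma\sqrt q\,\max\Big\{\frac{1+\sqrt{f/K}}{\sqrt{K-f}},\ \frac1{\sqrt{K-2f}}\Big\}.$$

*(b) Suppose the attackers know the honest data of rounds $1,\dots,N$ in advance. For every server, some Byzantine set and attack give $\mathcal E_N(w)\ge\underline{\mathcal E}_N$, where*
$$\lim_{N\to\infty}\underline{\mathcal E}_N=\frac{\sigma\sqrt{q/(K-2f)}}{\sqrt{4+q(K-2f)/\sigma^2}}.$$

*Proof of (a).* Condition on the rule's seed. Write $\nu_{k,n}=y_{k,n}-\theta_n$ for all clients, honest or not. A bar denotes an average over all clients, or over the set given as a subscript. Let $\Delta$ be the array of deviations $\nu_{k,n}-\bar\nu_n$. Equivariance gives
$$F_n(y)=H_n(\bar y)+F_n(\Delta).$$

We will construct two attacks with a randomly chosen Byzantine set. Each has these properties:

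1. The pair $(\Delta,\bar\nu)$ is independent of $\theta$.
2. The $\bar\nu_n$ are independent $\mathcal N(0,\varsigma^2)$ variables.
3. $\mathbb E[\bar\nu_n\mid\Delta]=0$ for all $n$.

These properties imply $\mathbb E[H_n(\bar y)-\theta_n\mid\Delta]=0$. Hence
$$\mathbb E(F_n(y)-\theta_n)^2\ge\mathbb E(H_n(\bar y)-\theta_n)^2.$$
The right side is the error of a predictor of $\theta_n$ from observations with noise variance $\varsigma^2$. By Appendix C, it is bounded below by a sequence whose limit is at least $\varsigma\sqrt q$. There are finitely many Byzantine sets, so one of them gives $\mathcal E(w)\ge\varsigma\sqrt q$.

Both attacks act separately in each round, so we drop the time index.

*Amplification.* Choose $B=\mathcal S_B$ uniformly among the sets of size $f$. In each round, draw independent $\omega_k\sim\mathcal N(0,\sigma^2)$ and set
$$\nu_k=\big(1+\sqrt{K/f}\big)\bar\nu_{\mathcal H}+\omega_k-\bar\omega_B,\qquad k\in B.$$
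The deviations within $\mathcal H$, the deviations within $B$, and the gap $\bar\nu_B-\bar\nu_{\mathcal H}$ are independent Gaussian objects. The gap has variance
$$\frac Kf\cdot\frac{\sigma^2}{K-f}=\sigma^2\Big(\frac1f+\frac1{K-f}\Big).$$
Their joint law is thus the same as for $K$ honest clients. Consequently, $\Delta$ is independent of $B$.

We have $\bar\nu=(1+\sqrt{f/K})\bar\nu_{\mathcal H}$. This is a fixed multiple of $\bar\Delta_B-\bar\Delta_{\mathcal H}$, whose average over $B$ is zero. The three properties hold with $\varsigma=\sigma(1+\sqrt{f/K})/\sqrt{K-f}$.

*Reflection.* This attack is related to the innovation sign flip of [21]. Partition the clients into $C,B_1,B_2$ with $|B_1|=|B_2|=f$, and pair the members of $B_1$ with those of $B_2$. A fair coin selects $i\in\{1,2\}$, and $\mathcal H=C\cup B_i$. The partner of each $k\in B_i$ sends $2\bar y_C-y_k$. Then $\bar\nu=\bar\nu_C$.

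The vector $(\nu_k-\bar\nu_C)_{k\in B_i}$ is centered Gaussian and independent of the deviations within $C$. Changing its sign preserves the joint law, so $\Delta$ is independent of $i$. Moreover,
$$\bar\nu=\bar\nu_{\mathcal H}-\frac f{K-f}\bar\Delta_{B_i}.$$
Given $i$, the honest mean $\bar\nu_{\mathcal H}$ is independent of $\Delta$. Since $\bar\Delta_{B_1}=-\bar\Delta_{B_2}$, averaging over $i$ gives the third property. Here $\varsigma=\sigma/\sqrt{K-2f}$. ∎

*Proof of (b).* Use the same partition, and let $y_C$ denote all data of $C$ up to round $N$. Put
$$Z=(\theta,y_{B_1}),\qquad Z'=(\theta',y')=2\,\mathbb E[Z\mid y_C]-Z.$$
By Gaussian symmetry, $(y_C,Z')$ has the same law as $(y_C,Z)$. Let $B_2$ send $y'$.

The resulting transcript is also explained by the model $\theta'$, with $B_2$ honest and $B_1$ applying the same reflection. The two errors at time $n$ sum to at least
$$\tfrac12\mathbb E(\theta_n-\theta_n')^2=2\,\mathbb E\operatorname{Var}(\theta_n\mid y_C).$$
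We can therefore take $\underline{\mathcal E}_N$ to be the average posterior variance.

Let $\kappa=(K-2f)/\sigma^2$. The posterior precision of $(\theta_1,\dots,\theta_N)$ is $\kappa I+q^{-1}\mathsf L$. The matrix $\mathsf L$ is a rank-one modification of the tridiagonal Toeplitz matrix with diagonal $2$ and off-diagonal $-1$. The latter has eigenvalues $2-2\cos(j\pi/(N+1))$. By interlacing,
$$\underline{\mathcal E}_N\to\frac1\pi\int_0^\pi\frac{d\omega}{\kappa+(2-2\cos\omega)/q}=\frac1{\sqrt{\kappa(\kappa+4/q)}},$$
which is the stated limit. ∎

For $K=100$ and $f=10$, $25$, and $49$, part (a) exceeds (10) by factors of about $1.32$, $1.50$, and $5.05$. For $K=2f+1$, it is at least the slow-drift error $\sigma\sqrt q$ of a single client, whereas (10) keeps the full benefit of the $f+1$ honest clients. Part (b) exceeds (10) for small $q$ whenever $f>3K/7$. Thus causality cannot be dropped from Theorem 2.

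## V. Discussion

In [3], partial sharing helps by attenuating injected noise. Here it enters through the randomness of the schedule, which makes a few requested entries an unbiased test of every candidate model. Sharing less lengthens the transient but leaves the leading steady-state error unchanged.

Theorem 3 explains why this test matters. The amplification attack makes all differences between clients look exactly honest. It is exposed only by checking how well the uploads predict later data.

The results have the following limits.

- The Byzantine set is fixed over time, the honest clients share one true model, and their inputs are independent across rounds.
- The server must know the input covariances. The upper bounds use the true values only for honest clients.
- The match with the centralized Kalman filter is asymptotic in slow drift. At other drift rates, Theorem 1 and Remark 1 compare with rules that use the same uplink.
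- The selection step is efficient when $2f+1$ disjoint groups with nonsingular covariance are available. Under (1) alone, our implementation may take exponential time.
- We do not claim that the transient rate in Theorem 1 is optimal, and we report no experiments.

## VI. Conclusion

We determined the optimal steady-state error of online federated linear regression with slow drift under arbitrary causal model poisoning. Whenever the error can be kept finite for every Byzantine set, it can be made asymptotically equal to that of a centralized Kalman filter using only the honest data. Ordinary LMS clients and minimal partial sharing suffice. Defenses that only compare clients with one another cannot attain this error.

## Appendix A: Proof of Lemma 1

Drop the client index. If $R=0$, all the quantities vanish. Otherwise, let $\lambda$ be the smallest positive eigenvalue of $R$. The inputs and the local models lie in the range of $R$, so
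$$e_{n+1}=(I-\mu x_nx_n^\top)e_n-\mu x_n\nu_n+\Pi(\theta_{n+1}-\theta_n).\tag{11}$$
For a fixed $e$ in that range,
$$\|(I-\mu xx^\top)e\|^2=\|e\|^2-2\mu(x^\top e)^2+\mu^2\|x\|^2(x^\top e)^2,$$
and $\mathbb E(x^\top e)^2\ge\lambda\|e\|^2$. Using the eighth moment of $x$, we get, for $r\in\{2,4\}$ and small $\mu$,
$$\mathbb E\|(I-\mu xx^\top)e\|^r\le(1-r\mu\lambda+O(\mu^2))\|e\|^r\le(1-\mu\lambda)\|e\|^r.$$
Minkowski's inequality applied to (11) now bounds $e_n$ in $L^4$. The same follows for $x_n\epsilon_n=x_nx_n^\top e_n+x_n\nu_n$.

The staleness satisfies
$$s_{n+1}=(I-a_nS_n)(s_n+\mu x_n\epsilon_n).$$
By A3, the mask is independent of the vector it multiplies. It therefore multiplies the $L^r$ norm of each entry by $(1-p)^{1/r}$. Summing the resulting geometric series gives the $L^4$ bound. For $r=2$, the same argument applies to the whole vector and gives (3), since $1-\sqrt{1-p}\ge p/2$.

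In the model of Section III-C, the three terms in (11) are uncorrelated. Hence
$$\mathbb E\|e_{n+1}\|^2\le(1-\mu\lambda)\mathbb E\|e_n\|^2+\mu^2\sigma^2\operatorname{tr}R+q\operatorname{tr}Q.$$
Since $\mathbb E\|e_1\|^2\le q\operatorname{tr}Q$, we obtain $\sup_n\mathbb E\|e_n\|^2=O(\mu+q/\mu)$. ∎

## Appendix B: Proof of Lemma 2

We have $1-h_n=\det V_{n-1}/\det V_n$. Thus $0\le h_n\le1$ and $\sum_{n\le N}h_n\le\ln\det V_N$. Clipping gives $\operatorname{tr}V_N\le d(1+N^7)$, so $\ln\det V_N\le\Lambda_N$.

Let $\psi_n=\sum_{i\le n}v_i\phi_i$, and define
$$\Psi_n=\psi_n^\top V_n^{-1}\psi_n=\max_\alpha\,(2\alpha^\top\psi_n-\alpha^\top V_n\alpha).$$
Choosing $\alpha=V_n^{-1}\psi_{n-1}$ in the maximum for $\Psi_{n-1}$ gives
$$\Psi_{n-1}\ge\psi_{n-1}^\top V_n^{-1}\psi_{n-1}+\mathcal P_n(v)^2.$$
Expanding $\Psi_n$ then yields
$$\mathcal P_n(v)^2-2v_n\mathcal P_n(v)\le\Psi_{n-1}-\Psi_n+h_nv_n^2.$$
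Sum over $n\le N$, use $\Psi_0=0$ and $-\Psi_N\le\alpha^\top V_N\alpha-2\alpha^\top\psi_N$, and add $\sum_nv_n^2$ to both sides. This gives (5). ∎

## Appendix C: Proof of Theorem 2(b)

Given the honest inputs, the model is linear and Gaussian. The smallest prediction error covariance $X_n$ obeys
$$X_{n+1}=(X_n^{-1}+J_n)^{-1}+qQ,\qquad X_1=qQ,$$
where $J_n=\sum_{k\in\mathcal H}x_{k,n}x_{k,n}^\top/\sigma_k^2$ has mean $J$. Let $\bar X_n$ solve the same recursion with $J$ in place of $J_n$.

The parallel-sum map $Y\mapsto(Y^{-1}+qQ)^{-1}$ is increasing and concave on positive definite matrices [22]. Jensen's inequality and induction give $\mathbb E[X_n^{-1}]\preceq\bar X_n^{-1}$. Convexity of the matrix inverse then gives $\mathbb E X_n\succeq\bar X_n$.

The matrices $J^{1/2}\bar X_nJ^{1/2}$ are diagonal in an eigenbasis of $T=\sqrt q\,J^{1/2}PJ^{1/2}$. For an eigenvalue $\gamma$ of $T$, the corresponding entry satisfies
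$$\pi_{n+1}=\frac{\pi_n}{1+\pi_n}+\gamma^2,\qquad\pi_1=\gamma^2.$$
This sequence increases to $\frac12\big(\gamma^2+\sqrt{\gamma^4+4\gamma^2}\big)\ge\gamma$. Hence $\lim_n\bar X_n\succeq\sqrt q\,P$, which proves the claim. ∎
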